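\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Is}{\mathcal{I}^{*}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hK}{\hat{K}}
\newcommand{\taub}{\bar{\tau}}
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\diag}{\operatorname{diag}}

\title{Covariate Shift in Random Feature Regression,\\ One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

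\begin{document}
\maketitle

\begin{abstract}
Random feature regression is one of the few nonlinear models whose error under covariate shift is known exactly. Tripuraneni, Adlam and Pennington obtained its limiting bias and variance using Gaussian equivalence, linear pencils and operator-valued free probability. We give a short, self-contained proof that uses none of these. Deleting one input coordinate changes the nonlinear feature matrix by a rank-one matrix, up to an error of vanishing operator norm. Inverting a $2\times2$ matrix then gives the mean and variance of the coefficient learned for that coordinate, and the formulas follow by summing over coordinates. The activation need not be centered or continuous. We also show that the original statement needs amending in two corner cases: in one a sign is missing, and in the other the limit need not exist.
\end{abstract}

\section{Introduction}

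Models are often used on inputs whose distribution differs from that of their training data. Understanding the resulting change in accuracy is easier in a setting where the error can be computed exactly. \citet{TAP} provided such a setting: ridge regression on nonlinear random features, trained on Gaussian inputs with covariance $\Sigma$ and tested on inputs with covariance $\Sigma^*$. Their Theorem~5.1 gives the limiting bias and variance when the sample size, input dimension and width grow proportionally. Their results on shift strength, overparameterization and linear trends are deduced from it.

The answer involves a single scalar equation, but its derivation is long. It first shows that the activation may be centered. It then replaces the features by a linear Gaussian surrogate, appealing to universality results. Finally, it solves the operator-valued equations of five linear pencils, which have between 6 and 15 block rows.

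In this paper we work with the nonlinear model throughout and ask what it learns about one coefficient $\beta_k$ of the target. In an eigenbasis of $\Sigma$, it learns a shrunken copy of $\beta_k$ plus centered noise. The shrinkage produces the bias. The noise, together with the nonlinear part of the predictor, produces the variance.

\subsection{Summary of contributions}

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:example} explains the idea for linear features. We then:
\begin{enumerate}
\item Prove the bias and variance formulas of \citet[Theorem~5.1]{TAP} (see Section~\ref{sec:main} and Appendix~\ref{app:proof}). Beyond elementary probability and linear algebra, the proof uses only the five textbook facts stated in Appendix~\ref{app:facts}. No limiting spectral law or universality theorem is assumed;
\item Remove two of the original hypotheses, namely the differentiability of the activation and the regularity of the limiting spectral distribution (see Section~\ref{sec:assumptions});
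\item Show by counterexample that the two amendments we make to the original statement cannot be avoided (see Section~\ref{sec:analysis}). Neither matters for ReLU or $\tanh$, or for any activation when the training and test scales agree.
\end{enumerate}

\subsection{Related work}

The formulas proved here are due to \citet{TAP}. Their route through Gaussian equivalence and linear pencils is also taken by \citet{AP}, \citet{MP} and \citet{Lee}. For isotropic inputs without shift, the test error was derived by \citet{MM}, and \citet{HL} proved a Gaussian equivalence theorem by Lindeberg's method. \citet{YMS} give a recent general comparison theorem for resolvent statistics. Once a Gaussian surrogate is granted, the $S$-transform \citep{AZP} and the cavity method \citep{CS} give short derivations of formulas of this type, but the replacement must be justified separately.

The closest rigorous alternatives are deterministic equivalents for the nonlinear features, following \citet{LLC}. \citet{SDCL} obtain the in-distribution error from multi-resolvent estimates, and \citet{MDH} extend this line of work to data augmentation. \citet{LP} obtain the error on a fixed test set from a Dyson equation for correlated linearizations. The theorems of \citet{SDCL} and \citet{LP} concern centered Lipschitz features and express the error through large covariance matrices. Reaching the scalar formulas from them would take a second random matrix calculation, as well as arguments for the mean, the bias and general activations. Our proof needs no matrix-valued fixed point and no multi-resolvent estimate.

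Each of our tools has a precedent. Leaving out both a sample and a predictor is the method of \citet{EBBLY} for linear models, and \citet{Wen} remove an input direction from a random feature model to bound its second-order coefficients. That an entrywise nonlinearity rescales a small spike is known for noise with independent entries \citep{PWBM,Feldman,GKKMZ}. Our entries are dependent, and we handle this by counting four-cycles, as for quasirandom graphs \citep{CGW}. The $2\times2$ reduction is standard for spiked matrices \citep{BN}. We also borrow the linearization of kernel matrices \citep{EK}, the one-sample Schur complement argument \citep{LLC}, differentiation in the ridge constant \citep{DW}, and the use of an independent copy to compute a bias \citep{AP}. Our contribution is to treat each input coordinate as a spike, and to show that this makes these elementary tools sufficient.

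\section{Preliminaries}\label{sec:setup}

\subsection{Problem setup and notation}

The input dimension $n_0$, width $n_1$ and sample size $m$ tend to infinity with $n_0/m\to\phi$ and $n_0/n_1\to\psi$, where $\phi,\psi\in(0,\infty)$. The columns of $X\in\R^{n_0\times m}$ are i.i.d.\ $\cN(0,\Sigma)$ with $\Sigma$ positive definite, and the test point is $\bx\sim\cN(0,\Sigma^*)$. The labels form the column vector
\[
Y=X^\top\beta/\sqrt{n_0}+\e,\qquad \beta\sim\cN(0,I_{n_0}),\quad \e\sim\cN(0,\sigma_\e^2I_m).
\]
The weights $W\in\R^{n_1\times n_0}$ have i.i.d.\ standard Gaussian entries, and $W,X,\beta,\e,\bx$ are independent. For an activation $\sigma$, applied entrywise, and a ridge constant $\gamma>0$, put
\[
H=\frac{WX}{\sqrt{n_0}},\quad \Phi=\frac{\sigma(H)}{\sqrt{n_1}},\quad
f=\sigma\Big(\frac{W\bx}{\sqrt{n_0}}\Big),\quad
K=\Phi^\top\Phi+\gamma I_m,\quad \hK=\Phi\Phi^\top+\gamma I_{n_1}.
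\]
The dual coefficients, the readout and its image in input space are
\[
\alpha=K^{-1}Y,\qquad u=\Phi\alpha,\qquad h=W^\top u/\sqrt{n_1},
\]
and the prediction is $\hat y=u^\top f/\sqrt{n_1}$. The test error $E_{\Sigma^*}=\E(\hat y-\beta^\top\bx/\sqrt{n_0})^2$ is the sum of the bias and the variance,
\[
B_{\Sigma^*}=\E\big(\E[\hat y\mid\bx,\beta]-\beta^\top\bx/\sqrt{n_0}\big)^2,
\qquad V_{\Sigma^*}=\E\,\V[\hat y\mid\bx,\beta].
\]

Rotating the input space preserves the laws of $W$ and $\beta$, so we take $\Sigma=\diag(\lambda_1,\dots,\lambda_{n_0})$. The overlap coefficients of \citet{TAP} are then $r_k=\Sigma^*_{kk}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\ntr$ for the trace divided by the dimension, and $\be=\one_{n_1}/\sqrt{n_1}$ for the normalized all-ones vector.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}\label{as:spec}
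The norms $\|\Sigma\|$ and $\|\Sigma^*\|$ stay bounded, and $n_0^{-1}\sum_k\delta_{(\lambda_k,r_k)}$ converges weakly to a law $\mu$. The scales $s=\E_\mu[\lambda]$ and $s_*=\E_\mu[r]$ are positive.
\end{assumption}

For $t>0$ and $Z\sim\cN(0,1)$, define the mean, slope and residual variance of $\sigma$ by
\[
a(t)=\E\,\sigma(\sqrt tZ),\qquad b(t)=\E[Z\sigma(\sqrt tZ)]/\sqrt t,\qquad
v(t)=\V[\sigma(\sqrt tZ)]-t\,b(t)^2\ge0 .
\]
We write $a,b,v$ for their values at $s$, and $a_*,b_*,v_*$ for their values at $s_*$.

\begin{assumption}\label{as:act}
The activation is measurable, $|\sigma(z)|\le Ce^{C|z|}$ for some $C$, and $b\neq0$.
\end{assumption}

The conditions $s,s_*,\gamma>0$ and $b\ne0$ are implicit in \citet{TAP}, whose formulas divide by these quantities. Their ridgeless result is the limit of those formulas as $\gamma\to0$. They also assume that $\sigma$ is differentiable almost everywhere with a growth bound on $\sigma'$, and that $\mu$ is absolutely continuous or finitely supported. We need neither assumption.

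\section{Motivating example: linear features}\label{sec:example}

This section is informal and is not used in the proofs. Take $\sigma$ to be the identity and fix a coordinate $k$. Let $w$ and $z$ be the $k$th column of $W$ and the $k$th row of $X$, scaled to have unit expected squared norm. Mark with a subscript $0$ the problem in which that row of $X$ is set to zero. With $c=\sqrt{\lambda_km/n_0}$,
\[
\Phi=\Phi_0+c\,wz^\top,\qquad Y=Y_0+c\beta_kz .
\]
Substitute these into the normal equations $u=\Phi\alpha$ and $\Phi^\top u+\gamma\alpha=Y$. The vectors $w$ and $z$ are independent of $\Phi_0$, so quadratic forms in them are close to normalized traces. With $\tau\approx\ntr K^{-1}$ and $\taub\approx\ntr\hK^{-1}$, we get two equations for $h_k=w^\top u$ and $z^\top\alpha$:
\[
h_k\approx w^\top u_0+c\gamma\taub\,z^\top\alpha,\qquad
z^\top\alpha\approx z^\top\alpha_0+c\tau(\beta_k-h_k).
\]
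Their solution is
\[
h_k\approx(1-q)\beta_k+q\big(w^\top u_0+c\gamma\taub\,z^\top\alpha_0\big),
\qquad q=\frac1{1+c^2\gamma\tau\taub}.
\]
The first term is the shrunken signal. The second is centered noise, whose variance depends only on $\|u_0\|$ and $\|\alpha_0\|$.

This calculation uses nothing about the structure of $\Phi_0$. For a smooth nonlinear activation it goes through with $\Phi\approx\Phi_0+bc\,wz^\top$, which is why we never need to replace $\Phi_0$ by a Gaussian matrix.

\section{Main result}\label{sec:main}

The activation enters through the constants
\[
\rho=b^2,\qquad \rho_*=b_*^2,\qquad \omega=v/\rho,\qquad \omega_*=v_*/\rho_*,\qquad \xi=b_*/b .
\]
The constant $\omega_*$ occurs only in the product $\rho\xi^2\omega_*=\rho_*\omega_*$, which is read as $v_*$ if $b_*=0$. The covariances enter through
\[
\I_{i,j}=\phi\,\E_\mu\big[\lambda^i(\phi+x\lambda)^{-j}\big],\qquad
\Is_{i,j}=\phi\,\E_\mu\big[r\lambda^{i-1}(\phi+x\lambda)^{-j}\big].
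\]
Here $x$ is the unique nonnegative root of
\begin{equation}\label{eq:x}
x=\frac{1-\gamma\tau}{\omega+\I_{1,1}},\qquad\text{where}\quad
\tau=\frac{\sqrt{(\psi-\phi)^2+4x\psi\phi\gamma/\rho}+\psi-\phi}{2\psi\gamma}.
\end{equation}
Put $\taub=\frac{\phi-\psi}{\phi\gamma}+\frac\psi\phi\tau$. Lemma~\ref{lem:root} shows that $x$ is well defined and that
\begin{equation}\label{eq:dx}
\frac{\partial x}{\partial\gamma}=-\frac{x}{\gamma+\rho\gamma(\tau\psi/\phi+\taub)(\omega+\phi\I_{1,2})}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:spec} and~\ref{as:act},
\[
B_{\Sigma^*}\to B_\mu\qquad\text{and}\qquad V_{\Sigma^*}-a_*^2\,\E(\be^\top u)^2\to V_\mu,
\]
where
\begin{align}
B_\mu&=(1-\xi)^2s_*+2(1-\xi)\xi\Is_{1,1}+\xi^2\phi\Is_{1,2},\label{eq:B}\\
V_\mu&=-\rho\xi^2\frac\psi\phi\frac{\partial x}{\partial\gamma}
\Big((\sigma_\e^2+\I_{1,1})(\omega+\phi\I_{1,2})(\omega_*+\Is_{1,1})
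+\gamma\tau\I_{2,2}(\omega_*+\phi\Is_{1,2})\nonumber\\
&\hspace{7em}+\frac\phi\psi\gamma\taub(\sigma_\e^2+\phi\I_{1,2})\Is_{2,2}\Big).\label{eq:V}
\end{align}
Unless $a=0\ne a_*$, the term $a_*^2\,\E(\be^\top u)^2$ tends to zero, so that $V_{\Sigma^*}\to V_\mu$ and $E_{\Sigma^*}\to B_\mu+V_\mu$.
\end{theorem}

Up to a regrouping of terms, \eqref{eq:B} and \eqref{eq:V} are the formulas of \citet[Theorem~5.1]{TAP}. The proof in Appendix~\ref{app:proof} first writes the bias and variance as sums over the coordinates of $h$. Deleting a coordinate evaluates each summand in terms of $\tau$, $\taub$, $\|u\|$ and $\|\alpha\|$. Adding a sample identifies $\tau$ and $\taub$, and one derivative in $\gamma$ gives both norms.

\section{Analysis of the two corner cases}\label{sec:analysis}

The original statement defines $\xi$ as $\sqrt{\rho_*/\rho}$, which is our $|\xi|$, and does not exclude $a=0\ne a_*$. It therefore follows as written from Theorem~\ref{thm:main} whenever $bb_*\ge0$ and either $a\ne0$ or $a_*=0$. This covers every activation when $s=s_*$. At arbitrary scales, it covers every monotone activation that is odd or nonnegative. Without these conditions the original statement can fail.

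\begin{proposition}\label{prop:counter}
The following examples satisfy all hypotheses of \citet[Theorem~5.1]{TAP}.
\begin{enumerate}
\item[(i)] Let $\sigma(z)=\sin z-\sin2z$, $\Sigma=I$ and $\Sigma^*=I/4$. The limiting bias is strictly larger than \eqref{eq:B} evaluated with $\sqrt{\rho_*/\rho}$ in place of $\xi$.
\item[(ii)] Let $\sigma(z)=\sin z+\cos z-e^{-1/2}$, $\Sigma^*=2I$ and $\sigma_\e>0$. If $\Sigma=(1+n_0^{-1/4})I$, then $V_{\Sigma^*}\to V_\mu$. If $\Sigma=I$, then $\liminf V_{\Sigma^*}>V_\mu$. In both cases $\mu=\delta_{(1,2)}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:counter}. In (i), the slope of the activation changes sign between the two scales. In (ii) with $\Sigma=I$, the training features have no appreciable mean, so nothing forces the readout to be nearly orthogonal to $\be$. The mean of the test features then adds a random offset to the prediction. Alternating between the two choices of $\Sigma$ gives a test error with no limit, so no formula in terms of $\mu$ can cover the case $a=0\ne a_*$. The original proof uses $a\ne0$ in its reduction to mean zero, where it bounds the quantity $c_0$ from below.

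\section{Conclusion}

The bias and variance of random feature regression under covariate shift follow from a rank-one calculation made once for each input coordinate. The test covariance plays no part in that calculation, and enters only through the weights $r_k$ and the scale $s_*$. Our argument relies on the isotropic prior on $\beta$ and on a fixed positive ridge constant, and it gives no rate of convergence. It would be interesting to extend it to anisotropic targets and to ridge constants that vanish with the dimension.

\appendix

\section{Useful inequalities}

\subsection{Conventions and standard facts}\label{app:facts}

We abbreviate $n=n_0$ and let $C$ denote constants independent of $n$. For a random scalar, vector or matrix $A$ and numbers $\ell_n>0$, we write $A=O(\ell_n)$ if $\limsup_n\E(\|A\|/\ell_n)^p<\infty$ for every $p\ge1$. We write $A=o(\ell_n)$ if all these limits are zero. Such estimates can be multiplied, by H\"older's inequality. They are preserved by conditional expectation, and by averaging terms for which they hold uniformly. An $O(1)$ quantity that tends to zero in probability is $o(1)$.

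We use the following facts.
\begin{enumerate}
\item[(F1)] A $p\times q$ standard Gaussian matrix has norm at most $C(\sqrt p+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ \citep[Theorem~4.4.5]{Ver}. Hence $W$ and $X$ are $O(\sqrt n)$.
\item[(F2)] If $g$ is a standard Gaussian vector and $G$ is continuously differentiable, then $\V[G(g)]\le\E\|\nabla G(g)\|^2$ \citep[Theorem~3.20]{BLM}.
\item[(F3)] If a function of $N$ independent variables changes by at most $C$ when any one of them is changed, then its variance is at most $NC^2/4$ \citep[Corollary~3.2]{BLM}.
\item[(F4)] Let $g_1,g_2$ be centered and jointly Gaussian with correlation $\chi$. Let $\nu_i$ be a square-integrable function of $g_i$ that is orthogonal to $1$ and $g_i$. Then $|\E\nu_1\nu_2|\le\chi^2(\E\nu_1^2\,\E\nu_2^2)^{1/2}$. This holds because orthonormal Hermite polynomials in $g_1$ and $g_2$, of degrees $j$ and $l$, have inner product $\delta_{jl}\chi^j$ \citep[Section~11.2]{OD}.
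\item[(F5)] If differentiable convex functions on an open interval converge pointwise to a differentiable function, then their derivatives converge to its derivative \citep[Theorem~25.7]{Roc}.
\end{enumerate}

\subsection{Three elementary estimates}

\paragraph{The labels.}
Given $(W,X,\bx)$, the vector $Y$ is centered Gaussian with covariance $\Gamma=X^\top X/n_0+\sigma_\e^2I=O(1)$. So any matrix $A$ determined by $(W,X,\bx)$ satisfies
\begin{equation}\label{eq:label}
\E\big[\|AY\|^p\mid W,X,\bx\big]\le C_p\|\Gamma\|^{p/2}\|A\|_F^p .
\end{equation}
Thus $AY$ inherits any $O$ or $o$ estimate on $\|A\|_F$.

\paragraph{The resolvent.}
Multiplying out shows that
\[
R:=\begin{pmatrix}I&-\Phi\\ \Phi^\top&\gamma I\end{pmatrix}^{-1}
=\begin{pmatrix}\gamma\hK^{-1}&\Phi K^{-1}\\ -K^{-1}\Phi^\top&K^{-1}\end{pmatrix},
\qquad\text{so}\qquad R\binom0Y=\binom u\alpha .
\]
The symmetric part of $R^{-1}$ is $\diag(I,\gamma I)$, so $\|R\|\le\max(1,1/\gamma)$. If $\tilde R$ is built from another matrix $\tilde\Phi$, then $R-\tilde R=R(\tilde R^{-1}-R^{-1})\tilde R$ gives
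\begin{equation}\label{eq:stable}
\|R-\tilde R\|_F\le C\|\Phi-\tilde\Phi\|_F,\qquad
\operatorname{rank}(R-\tilde R)\le2\operatorname{rank}(\Phi-\tilde\Phi),
\end{equation}
where $C$ depends only on $\gamma$. Changing a row of $W$ or a column of $X$ changes $\Phi$ by rank at most one, and hence changes $\tr K^{-1}$ and $\tr\hK^{-1}$ by at most a constant. By (F3),
\begin{equation}\label{eq:traces}
\ntr K^{-1}=\tau_n+o(1),\qquad \ntr\hK^{-1}=\taub_n+o(1),
\end{equation}
where $\tau_n=\E\ntr K^{-1}$ and $\taub_n=\E\ntr\hK^{-1}$ lie in $[0,1/\gamma]$.

\paragraph{The weights.}
Let $s_{ij}=(W\Sigma W^\top)_{ij}/n_0$ and $s_i=s_{ii}$. Each $s_{ij}$ is an average of $n_0$ independent variables with bounded moments, so
\begin{equation}\label{eq:rows}
s_{ij}=\delta_{ij}\ntr\Sigma+O(n^{-1/2}).
\end{equation}
For each fixed $p>0$, the quantity $\E e^{ps_i}\le(1-2p\|\Sigma\|/n_0)^{-n_0/2}$ is bounded for large $n$. Since $\ntr\Sigma\to s$, it follows that
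\begin{equation}\label{eq:G}
G(s_i)=G(s)+o(1)\quad\text{if $G$ is continuous on $(0,\infty)$ and $|G(t)|\le Ce^{Ct}$.}
\end{equation}
This applies to $G(t)=\E[g(\sqrt tZ)]$ and $G(t)=\E[Zg(\sqrt tZ)]$ for any measurable $g$ of exponential growth, because the $\cN(0,t)$ density is continuous in $t$. In particular it applies to $a(t)$, $\sqrt t\,b(t)$ and $v(t)$. By rotation invariance of $W$, \eqref{eq:rows} and \eqref{eq:G} also hold with $\Sigma^*,s_*$ in place of $\Sigma,s$.

\subsection{The scalar equation for \texorpdfstring{$x$}{x}}

Put $\kappa=\psi/\phi=\lim m/n_1$. From the definitions,
\begin{equation}\label{eq:I}
\frac{d\I_{1,1}}{dx}=-\I_{2,2},\qquad \I_{1,1}=\phi\I_{1,2}+x\I_{2,2},\qquad
\Is_{1,1}=\phi\Is_{1,2}+x\Is_{2,2}.
\end{equation}
So $N(x)=x(\omega+\I_{1,1})$ has derivative $\Omega=\omega+\phi\I_{1,2}>0$.

\begin{lemma}\label{lem:root}
Equation~\eqref{eq:x} has a unique root $x\ge0$. It is positive, depends smoothly on $(\gamma,\rho,\omega)$, and satisfies \eqref{eq:dx}. Moreover, $(x,t,\bar t)=(x,\gamma\tau,\gamma\taub)$ is the only nonnegative solution of
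\begin{equation}\label{eq:system}
1-t=N(x),\qquad 1-\bar t=\kappa(1-t),\qquad \gamma x=\rho\,t\bar t .
\end{equation}
\end{lemma}

\begin{proof}
The expression for $\gamma\tau$ in \eqref{eq:x} is the larger root $t_+(x)$ of $t(1-\kappa+\kappa t)=\gamma x/\rho$. Thus \eqref{eq:x} reads $N(x)+t_+(x)=1$. The left side is continuous, is less than $1$ at $x=0$, is unbounded, and has positive derivative for $x>0$. This gives a unique root, which is positive and, by the implicit function theorem, smooth in the parameters. It yields a positive solution of \eqref{eq:system}.

Conversely, any nonnegative solution of \eqref{eq:system} has $x>0$, since $x=0$ forces $t=\bar t=1$. The quadratic then has only one nonnegative root, so $t=t_+(x)$ and \eqref{eq:x} holds. Finally, differentiating \eqref{eq:system} in $\gamma$ gives $x+\gamma x'=-\rho\Omega(\bar t+\kappa t)x'$, which is \eqref{eq:dx}.
\end{proof}

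\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Reducing to sums over coordinates}

We write $\E_\bx$ for the expectation over $\bx$ alone.

\begin{lemma}\label{lem:fresh}
There is a vector $\nu=\nu(W,\bx)=O(\sqrt n)$ with $\E_\bx\nu=0$ and $\E_\bx\nu\bx^\top=0$ such that
\[
f=a_*\one+b_*W\bx/\sqrt{n_0}+\nu+o(\sqrt n),\qquad \|\E_\bx\nu\nu^\top-v_*I\|_F=o(\sqrt n).
\]
If $W'$ is an independent copy of $W$ and $\nu'=\nu(W',\bx)$, then $\|\E_\bx\nu\nu'^\top\|_F=O(1)$. The same statements hold without stars when $\bx\sim\cN(0,\Sigma)$.
\end{lemma}

\begin{proof}
The two cases are identical, so we drop the stars. Given $W$, the vector $g=W\bx/\sqrt{n_0}$ is Gaussian with covariance $(s_{ij})$. Put $\nu_i=\sigma(g_i)-a(s_i)-b(s_i)g_i$. This has variance $v(s_i)$ and is orthogonal to $1$ and $g_i$. It is orthogonal to $\bx$ as well, since $\E[\bx\mid W,g_i]$ is linear in $g_i$. By \eqref{eq:G}, $\nu_i=O(1)$, and the $i$th entry of the remainder is $a(s_i)-a+(b(s_i)-b)g_i=o(1)$.

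The diagonal entries of $\E_\bx\nu\nu^\top$ are $v(s_i)=v+o(1)$. For $i\ne j$, the correlation $\chi_{ij}=s_{ij}/\sqrt{s_is_j}$ lies in $[-1,1]$, so \eqref{eq:rows} gives
\[
\chi_{ij}\ntr\Sigma=s_{ij}+\chi_{ij}\big(\ntr\Sigma-\sqrt{s_is_j}\big)=O(n^{-1/2}).
\]
By (F4), $\E_\bx\nu_i\nu_j=O(1/n)$. This bound holds for any two independent rows, so it also holds for every entry of $\E_\bx\nu\nu'^\top$. Summing the squares of the entries finishes the proof.
\end{proof}

With $\bar h=\E[h\mid\beta]$, define
\begin{equation}\label{eq:sums}
\mathcal B_n=\frac1{n_0}\sum_kr_k\,\E(b_*\bar h_k-\beta_k)^2,\qquad
\mathcal V_n=\frac{b_*^2}{n_0}\sum_kr_k\,\E(h_k-\bar h_k)^2+v_*\frac{\E\|u\|^2}{n_1}.
\end{equation}

\begin{lemma}\label{lem:reduce}
We have $B_{\Sigma^*}=\mathcal B_n+o(1)$ and $V_{\Sigma^*}=\mathcal V_n+a_*^2\,\E(\be^\top u)^2+o(1)$.
\end{lemma}

\begin{proof}
Since $u=\Phi K^{-1}Y$ and $\|\Phi K^{-1}\|\le C$, Lemma~\ref{lem:fresh} and \eqref{eq:label} give
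\[
\hat y=a_*\be^\top u+b_*h^\top\bx/\sqrt{n_0}+u^\top\nu/\sqrt{n_1}+o(1),
\]
where each term is $O(1)$. As functions of $\bx$, the three terms are respectively constant, linear, and orthogonal to all affine functions. The same is true of their conditional means given $(\bx,\beta)$, and the target is linear. So the three terms contribute separately to the bias and to the variance.

\emph{Constant term.} For fixed $\beta$, negating $(W,X,\e)$ preserves its law, fixes $\Phi$ and negates $Y$. Hence $\E[u\mid\beta]=0$. This term contributes nothing to the bias and $a_*^2\,\E(\be^\top u)^2$ to the variance.

\emph{Linear term.} Its contributions are $\tr(\Sigma^*\E[dd^\top])/n_0$, with $d=b_*\bar h-\beta$ for the bias and $d=b_*(h-\bar h)$ for the variance. Negate $\beta_k$, the $k$th column of $W$ and the $k$th row of $X$. This preserves the joint law and fixes $\Phi$, $Y$ and $u$. It therefore negates $d_k$ and fixes the other entries of $d$. So $\E[dd^\top]$ is diagonal, which gives the two sums in \eqref{eq:sums}.

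\emph{Nonlinear term.} Let primes refer to an independent copy of $(W,X,\e)$, with the same $\beta$ and $\bx$. Given $W,X,W',X'$, the means of $uu^\top$ and $u'u^\top$ are
\[
M=\Phi K^{-1}\Gamma K^{-1}\Phi^\top\qquad\text{and}\qquad
M'=\Phi'K'^{-1}(X'^\top X/n_0)K^{-1}\Phi^\top .
\]
Both are $O(1)$, so their Frobenius norms are $O(\sqrt n)$. By Lemma~\ref{lem:fresh} and the Cauchy--Schwarz inequality,
\begin{align*}
\E(u^\top\nu)^2&=\E\tr(M\,\E_\bx\nu\nu^\top)=v_*\E\|u\|^2+o(n),\\
\E\big(\E[u^\top\nu\mid\bx,\beta]\big)^2&=\E\big[(u^\top\nu)(u'^\top\nu')\big]=\E\tr(M'\,\E_\bx\nu\nu'^\top)=o(n).
\end{align*}
This term contributes $o(1)$ to the bias and $v_*\E\|u\|^2/n_1+o(1)$ to the variance.
\end{proof}

The next lemma takes the place of centering the activation.

\begin{lemma}\label{lem:mean}
We have $a^2\,\be^\top\hK^{-1}\be=o(1)$. If $a\ne0$, then $\be^\top u=o(1)$.
\end{lemma}

\begin{proof}
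Let $\varphi=\Phi\one_m/m$ be the average column of $\Phi$. Since $\|\hK^{-1/2}\Phi\|\le1$, we have $\|\hK^{-1/2}\varphi\|\le m^{-1/2}$. Hence, for any real number $a'$,
\[
|a'|\,\|\hK^{-1/2}\be\|\le m^{-1/2}+\gamma^{-1/2}\|\varphi-a'\be\| .
\]
Given $W$, the number $\sqrt{n_1}\varphi_i$ is an average of $m$ i.i.d.\ variables with mean $a(s_i)$ and variance $O(1)$. Squaring and taking expectations gives
\begin{equation}\label{eq:mean}
a'^2\,\E[\be^\top\hK^{-1}\be]\le\frac2\gamma\,\E\big(a(s_1)-a'\big)^2+O(1/n).
\end{equation}
For $a'=a$ the right side tends to zero by \eqref{eq:G}. This proves the first claim, as $\|\hK^{-1}\|\le1/\gamma$. The second follows from \eqref{eq:label}, because $\be^\top u=\be^\top\hK^{-1}\Phi Y$ and $\|\Phi^\top\hK^{-1}\be\|^2\le\be^\top\hK^{-1}\be$.
\end{proof}

It remains to show that $\mathcal B_n\to B_\mu$ and $\mathcal V_n\to V_\mu$. From now on, $b_*$ and $v_*$ are simply fixed coefficients in \eqref{eq:sums}, and their relation to $\sigma$ is not used. Until Appendix~\ref{app:smooth} we assume that $\sigma$ is smooth and compactly supported.

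\subsection{Deleting one coordinate}

Fix $k$. Write the $k$th column of $W$ as $\sqrt{n_1}\,w_k$ and the $k$th row of $X$ as $\sqrt{\lambda_km}\,z_k^\top$, and put $c_k=\sqrt{\lambda_km/n_0}$. We omit the index $k$ on these when convenient. A subscript $0$ on $H,\Phi,R,Y,u,\alpha$ means that the $k$th row of $X$ has been set to zero. Then
\[
H=H_0+\sqrt{n_1}\,c\,wz^\top,\qquad Y=Y_0+c\beta_kz .
\]
The vectors $w\sim\cN(0,I/n_1)$ and $z\sim\cN(0,I/m)$ are independent of each other and of $(H_0,Y_0,\beta)$. All estimates below hold along any sequence $k=k(n)$, and hence uniformly in $k$.

\begin{lemma}\label{lem:spike}
We have $\|\Phi-\Phi_0\|_F=O(1)$ and, in operator norm, $\Phi=\Phi_0+bc\,wz^\top+o(1)$.
\end{lemma}

\begin{proof}
The first claim holds because $\sigma$ is Lipschitz. For the second, put $A_{ij}=\sigma'((H_0)_{ij})-b$ and $\Delta_{ij}=w_iA_{ij}z_j$. By Taylor's theorem,
\[
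\big|(\Phi-\Phi_0-bc\,wz^\top-c\Delta)_{ij}\big|\le C\sqrt{n_1}\,w_i^2z_j^2=O(n^{-3/2}),
\]
so this remainder has Frobenius norm $O(n^{-1/2})$. As $\|\Delta\|_F\le C\|w\|\|z\|=O(1)$, it suffices to show that $\E\|\Delta\|^4\to0$. We have
\begin{align*}
\E\|\Delta\|^4\le\E\tr\big[(\Delta\Delta^\top)^2\big]
&=\sum_{i,i',j,j'}\E[w_i^2w_{i'}^2z_j^2z_{j'}^2]\;\E[A_{ij}A_{i'j}A_{ij'}A_{i'j'}]\\
&=\E[A_{11}A_{21}A_{12}A_{22}]+O(1/n),
\end{align*}
since only $O(n^3)$ terms have $i=i'$ or $j=j'$. Given $W$, the two columns of $((H_0)_{ij})_{i,j\le2}$ are independent centered Gaussian vectors. Their covariance is $sI_2+o(1)$, by \eqref{eq:rows}. So these four entries converge in law to independent $\cN(0,s)$ variables. The last expectation therefore tends to $(\E\sigma'(\sqrt sZ)-b)^4$, which is zero by Gaussian integration by parts.
\end{proof}

Define the deterministic quantities
\[
x_n=\rho\gamma\tau_n\taub_n,\qquad q_k=\frac1{1+c_k^2x_n},\qquad
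U_n=\frac{\E\|u\|^2}{n_1},\qquad T_n=\frac{\E\|\alpha\|^2}m .
\]

\begin{lemma}\label{lem:cavity}
Uniformly in $k$,
\begin{gather}
w_k^\top\hK^{-1}w_k=q_k\taub_n+o(1),\qquad z_k^\top K^{-1}z_k=q_k\tau_n+o(1),\label{eq:forms}\\
\bar h_k=\frac{1-q_k}b\,\beta_k+o(1),\qquad
\E(h_k-\bar h_k)^2=q_k^2\big(U_n+\rho c_k^2\gamma^2\taub_n^2T_n\big)+o(1).\label{eq:moments}
\end{gather}
\end{lemma}

\begin{proof}
Put
\[
P=\begin{pmatrix}w&0\\0&z\end{pmatrix}\in\R^{(n_1+m)\times2},\qquad
J=bc\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
D=\begin{pmatrix}\gamma\taub_n&0\\0&\tau_n\end{pmatrix}.
\]
Given $R_0$, the entries of $P^\top R_0P$ are Gaussian quadratic or bilinear forms, with variance at most $C\|R_0\|_F^2/n^2\le C/n$. The off-diagonal entries have mean zero. The means of the diagonal entries are the normalized traces of the diagonal blocks of $R_0$. By \eqref{eq:stable} and Lemma~\ref{lem:spike}, $\|R-R_0\|_F=O(1)$, so these differ by $O(n^{-1/2})$ from the corresponding traces for $R$. Thus \eqref{eq:traces} gives
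\begin{equation}\label{eq:D}
P^\top R_0P=D+o(1).
\end{equation}

Lemma~\ref{lem:spike} says that $R^{-1}=R_0^{-1}+PJP^\top+o(1)$. Multiply by $P^\top R_0$ on the left and by $R$ on the right, and use \eqref{eq:D}. The result is $P^\top R_0=(I_2+DJ)P^\top R+o(1)$. Since $\det(I_2+DJ)=1+c^2x_n\ge1$, we can invert:
\begin{equation}\label{eq:key}
P^\top R=q_k\begin{pmatrix}1&bc\gamma\taub_n\\-bc\tau_n&1\end{pmatrix}P^\top R_0+o(1).
\end{equation}
Multiplying \eqref{eq:key} by $P$ on the right and reading the diagonal gives \eqref{eq:forms}.

Next apply the first row of \eqref{eq:key} to $\binom0Y=\binom0{Y_0}+c\beta_k\binom0z$. The error in that row is determined by $(W,X)$, so it contributes $o(1)$ by \eqref{eq:label}. Since $h_k=w^\top u$ and $q_kbc^2\gamma\tau_n\taub_n=(1-q_k)/b$, we obtain from \eqref{eq:D}
\[
h_k=\frac{1-q_k}b\,\beta_k+q_k\big(w^\top u_0+bc\gamma\taub_n\,z^\top\alpha_0\big)+o(1).
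\]
Given $(\beta,u_0,\alpha_0)$, the expression in parentheses has mean zero and variance
\[
\|u_0\|^2/n_1+\rho c^2\gamma^2\taub_n^2\|\alpha_0\|^2/m .
\]
Finally, $u$ and $\alpha$ are $O(\sqrt n)$, while \eqref{eq:label} gives
\[
\binom{u-u_0}{\alpha-\alpha_0}=(R-R_0)\binom0Y+c\beta_kR_0\binom0z=O(1).
\]
So $\E\|u_0\|^2/n_1=U_n+o(1)$ and $\E\|\alpha_0\|^2/m=T_n+o(1)$, and \eqref{eq:moments} follows.
\end{proof}

\subsection{Adding one sample}

\begin{lemma}\label{lem:fixed}
We have $(x_n,\tau_n,\taub_n)\to(x,\tau,\taub)$.
\end{lemma}

\begin{proof}
In this proof $\bx\sim\cN(0,\Sigma)$ is an additional training input, with features $f$. Let $K_+$ be the analogue of $K$ for all $m+1$ inputs. By the Schur complement formula, the last diagonal entry of $\gamma K_+^{-1}$ is $1/(1+Q)$, where $Q=f^\top\hK^{-1}f/n_1$. The inputs are exchangeable, and eigenvalue interlacing gives $|\tr K_+^{-1}-\tr K^{-1}|\le1/\gamma$. Hence
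\begin{equation}\label{eq:schur}
\E\frac1{1+Q}=\gamma\,\E\ntr K_+^{-1}=\gamma\tau_n+O(1/n).
\end{equation}

Write $\bx=\Sigma^{1/2}g$. Since $\sigma$ and $\sigma'$ are bounded, $\|\nabla_gQ\|\le C\|W\|/\sqrt{n_0n_1}=O(n^{-1/2})$. As $Q$ is bounded, (F2) gives $Q=\E_\bx Q+o(1)$. By Lemma~\ref{lem:fresh},
\begin{align*}
\E_\bx Q&=a^2\,\be^\top\hK^{-1}\be+\frac\rho{n_0}\sum_k\lambda_k\,w_k^\top\hK^{-1}w_k+v\ntr\hK^{-1}+o(1)\\
&=\rho\taub_n\Big(\omega+\frac1{n_0}\sum_k\lambda_kq_k\Big)+o(1),
\end{align*}
where the second line uses Lemma~\ref{lem:mean}, \eqref{eq:forms} and \eqref{eq:traces}. Substituting into \eqref{eq:schur} and rearranging,
\[
1-\gamma\tau_n=x_n\Big(\omega+\frac1{n_0}\sum_k\lambda_kq_k\Big)+o(1).
\]
Also $n_1(1-\gamma\taub_n)=m(1-\gamma\tau_n)$, since both sides equal $\E\tr(\Phi K^{-1}\Phi^\top)$.

The sequence $(x_n,\gamma\tau_n,\gamma\taub_n)$ is bounded. Along a convergent subsequence with $x_n\to x_\infty$, we have $q_k=\phi/(\phi+x_\infty\lambda_k)+o(1)$ uniformly in $k$, so $n_0^{-1}\sum_k\lambda_kq_k\to\I_{1,1}(x_\infty)$. Every limit point therefore solves \eqref{eq:system}, and Lemma~\ref{lem:root} identifies it.
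\end{proof}

\subsection{The limiting bias and variance}

We now know that $q_k=\phi/(\phi+x\lambda_k)+o(1)$ and $c_k^2=\lambda_k/\phi+o(1)$, uniformly in $k$.

\paragraph{Bias.}
By \eqref{eq:moments} and Assumption~\ref{as:spec},
\begin{equation}\label{eq:Blim}
\mathcal B_n\to\E_\mu\Big[r\Big(1-\xi+\frac{\xi\phi}{\phi+x\lambda}\Big)^2\Big].
\end{equation}
Expanding the square gives \eqref{eq:B}.

\paragraph{The two norms.}
Put $t=\gamma\tau$, $\bar t=\gamma\taub$ and $S=\sigma_\e^2+\I_{1,1}$, and let a prime denote $d/d\gamma$. By \eqref{eq:forms}, for every $\gamma>0$,
\[
\Lambda_n(\gamma):=\frac1m\E[Y^\top K^{-1}Y]
=\sigma_\e^2\tau_n+\frac1{n_0}\sum_k\lambda_k\,\E[z_k^\top K^{-1}z_k]\ \to\ \Lambda(\gamma):=\tau S .
\]
The function $\Lambda_n$ is convex, and $T_n=-\Lambda_n'$. Since $\|u\|^2=Y^\top K^{-1}Y-\gamma\|\alpha\|^2$, we also have $U_n=(m/n_1)(\gamma\Lambda_n)'$. By (F5), $T_n\to T=-\Lambda'$ and $U_n\to U=\kappa(\gamma\Lambda)'$.

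By \eqref{eq:system}, $\gamma\Lambda=tS$ and $\rho\Lambda=xS/\bar t$, where $t=1-N(x)$ and $\bar t=1-\kappa N(x)$. Both expressions depend on $\gamma$ only through $x$. The chain rule and \eqref{eq:I} give
\begin{equation}\label{eq:UT}
U=-\kappa x'\big(\Omega S+t\I_{2,2}\big),\qquad
\rho\bar t^{\,2}T=-x'\big(\bar t(\sigma_\e^2+\phi\I_{1,2})+\kappa x\Omega S\big).
\end{equation}

\paragraph{Variance.}
We have $n_0^{-1}\sum_kr_kq_k^2\to\phi\Is_{1,2}$ and $n_0^{-1}\sum_kr_kq_k^2c_k^2\to\Is_{2,2}$. So \eqref{eq:moments} gives
\begin{equation}\label{eq:Vlim}
\mathcal V_n\to\big(v_*+\rho_*\phi\Is_{1,2}\big)\,U+\rho_*\Is_{2,2}\;\rho\bar t^{\,2}T .
\end{equation}
Substitute \eqref{eq:UT}, and merge the two terms containing $\Omega S$ using $\phi\Is_{1,2}+x\Is_{2,2}=\Is_{1,1}$. The limit becomes
\[
-\rho_*\kappa x'\Big(\Omega S(\omega_*+\Is_{1,1})+t\I_{2,2}(\omega_*+\phi\Is_{1,2})
+\kappa^{-1}\bar t(\sigma_\e^2+\phi\I_{1,2})\Is_{2,2}\Big),
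\]
which is \eqref{eq:V}, since $\rho_*=\rho\xi^2$.

\subsection{General activations}\label{app:smooth}

Let $\sigma$ satisfy only Assumption~\ref{as:act}. Given $\delta>0$, choose a smooth compactly supported $\tilde\sigma$ with $\E(\sigma-\tilde\sigma)^4(\sqrt sZ)\le\delta^4$. Mark with a tilde the quantities trained with $\tilde\sigma$ on the same $(W,X,Y)$, keeping the coefficients $b_*,v_*$ in \eqref{eq:sums} unchanged. By Jensen's inequality and \eqref{eq:G},
\[
\E\big(\|\Phi-\tilde\Phi\|_F^2/m\big)^2\le\E(\sigma-\tilde\sigma)^4(H_{11})\le\delta^4+o(1).
\]
Then \eqref{eq:label}, \eqref{eq:stable} and the Cauchy--Schwarz inequality give
\[
\frac{\E\|u-\tilde u\|^2}{n_1}+\frac{\E\|h-\tilde h\|^2}{n_0}
\le C\,\E\Big[\Big(1+\frac{\|W\|^2}{n_0}\Big)\|\Gamma\|\,\frac{\|\Phi-\tilde\Phi\|_F^2}m\Big]
\le C\delta^2+o(1),
\]
where $C$ does not depend on $\tilde\sigma$. Conditional expectation contracts $L^2$, and the $r_k$ are bounded. By the triangle inequality, replacing $\sigma$ by $\tilde\sigma$ therefore changes $\mathcal B_n^{1/2}$ and $\mathcal V_n^{1/2}$ by at most $C\delta+o(1)$.

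As $\delta\to0$, we have $(\tilde b,\tilde v)\to(b,v)$. In particular $\tilde b\ne0$ for small $\delta$, so \eqref{eq:Blim} and \eqref{eq:Vlim} apply to $\tilde\sigma$. Their right sides are continuous in $(b,v)$, by Lemma~\ref{lem:root}. Letting $n\to\infty$ and then $\delta\to0$ shows that $\mathcal B_n\to B_\mu$ and $\mathcal V_n\to V_\mu$ for $\sigma$. With Lemmas~\ref{lem:reduce} and~\ref{lem:mean}, this proves Theorem~\ref{thm:main}.\qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

In both examples $\sigma$ and $\sigma'$ are bounded and $\mu$ is a point mass, so the original hypotheses hold.

\paragraph{Part (i).}
Here $b(t)=e^{-t/2}-2e^{-2t}$, so $b(1)>0>b(1/4)$ and $\xi<0$. By \eqref{eq:Blim}, the limiting bias is $\frac14\big(1+|\xi|\frac x{\phi+x}\big)^2$. Replacing $\xi$ by $|\xi|$ gives $\frac14\big(1-|\xi|\frac x{\phi+x}\big)^2$, which is smaller because $x>0$.

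\paragraph{Part (ii).}
Here $a(t)=e^{-t/2}-e^{-1/2}$ and $b(t)=e^{-t/2}$, so $a=0\neq a_*$. By Theorem~\ref{thm:main}, we only need to study $\E(\be^\top u)^2$. Since $a(t)$ is Lipschitz, \eqref{eq:rows} gives $a(s_i)=a(\ntr\Sigma)+O(n^{-1/2})$.

Suppose that $\Sigma=(1+n^{-1/4})I$. Apply \eqref{eq:mean} with $a'=a(\ntr\Sigma)$, which has exact order $n^{-1/4}$. This gives $\E[\be^\top\hK^{-1}\be]=O(n^{-1/2})$, and so $\be^\top u=o(1)$ as in Lemma~\ref{lem:mean}.

Now suppose that $\Sigma=I$. We first show that $\Phi=O(1)$. The entries of $\E[\Phi\mid W]$ are $a(s_i)/\sqrt{n_1}=O(1/n)$, so this matrix is $O(1)$. For unit vectors $p$ and $p'$, the map $X\mapsto p^\top\Phi p'$ is Lipschitz in the Frobenius norm with constant $L=\sqrt2\,\|W\|/\sqrt{n_0n_1}$. Given $W$, it deviates from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$ \citep[Theorem~5.6]{BLM}. The norm of an $n_1\times m$ matrix is at most twice the maximum of its bilinear form over a fixed set of at most $9^{n_1+m}$ pairs of unit vectors \citep[Section~4.4]{Ver}. A union bound gives $\Phi-\E[\Phi\mid W]=O(1)$, as required.

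Next, $\E[\sigma(H_{11})\sigma(H_{21})]=\E\big(\E[\sigma(H_{11})\mid X]\big)^2\ge0$. Therefore
\[
\E\|\Phi^\top\be\|^2=\frac m{n_1^2}\,\E\Big(\sum_i\sigma(H_{i1})\Big)^2
\ge\frac m{n_1}\,\E\,\sigma(H_{11})^2\ \to\ \kappa\,\E\,\sigma(Z)^2>0 .
\]
On the other hand, $\|\Phi^\top\be\|^2\le\|\Phi\|\,\|K\|\,\|K^{-1}\Phi^\top\be\|$ and $\|\Phi\|\,\|K\|=O(1)$. By the Cauchy--Schwarz inequality, $\liminf\E\|K^{-1}\Phi^\top\be\|^2>0$. Finally, $\Gamma\succeq\sigma_\e^2I$ gives $\E(\be^\top u)^2\ge\sigma_\e^2\,\E\|K^{-1}\Phi^\top\be\|^2$. Hence $\liminf V_{\Sigma^*}>V_\mu$.\qed

\begin{thebibliography}{99}\small

\bibitem[Adlam and Pennington(2020)]{AP}
B.~Adlam and J.~Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. \emph{NeurIPS}, 2020.

\bibitem[Atanasov et~al.(2024)]{AZP}
A.~Atanasov, J.~A. Zavatone-Veth, and C.~Pehlevan. Scaling and renormalization in high-dimensional regression. arXiv:2405.00592.

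\bibitem[Benaych-Georges and Nadakuditi(2012)]{BN}
F.~Benaych-Georges and R.~R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 111, 2012.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chung et~al.(1989)]{CGW}
F.~R.~K. Chung, R.~L. Graham, and R.~M. Wilson. Quasi-random graphs. \emph{Combinatorica}, 9, 1989.

\bibitem[Clark and Sompolinsky(2024)]{CS}
D.~G. Clark and H.~Sompolinsky. Simplified derivations for high-dimensional convex learning problems. arXiv:2412.01110.

\bibitem[Dobriban and Wager(2018)]{DW}
E.~Dobriban and S.~Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. \emph{Ann. Statist.}, 46, 2018.

\bibitem[El~Karoui(2010)]{EK}
N.~El~Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 38, 2010.

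\bibitem[El~Karoui et~al.(2013)]{EBBLY}
N.~El~Karoui, D.~Bean, P.~J. Bickel, C.~Lim, and B.~Yu. On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA}, 110, 2013.

\bibitem[Feldman(2023)]{Feldman}
M.~J. Feldman. Spectral properties of elementwise-transformed spiked matrices. arXiv:2311.02040.

\bibitem[Guionnet et~al.(2023)]{GKKMZ}
A.~Guionnet, J.~Ko, F.~Krzakala, P.~Mergny, and L.~Zdeborov\'a. Spectral phase transitions in non-linear Wigner spiked models. arXiv:2310.14055.

\bibitem[Hu and Lu(2020)]{HL}
H.~Hu and Y.~M. Lu. Universality laws for high-dimensional learning with random features. arXiv:2009.07669.

\bibitem[Latourelle-Vigeant and Paquette(2023)]{LP}
H.~Latourelle-Vigeant and E.~Paquette. Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194.

\bibitem[Lee et~al.(2023)]{Lee}
D.~Lee, B.~Moniri, X.~Huang, E.~Dobriban, and H.~Hassani. Demystifying disagreement-on-the-line in high dimensions. arXiv:2301.13371.

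\bibitem[Louart et~al.(2018)]{LLC}
C.~Louart, Z.~Liao, and R.~Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.}, 28, 2018.

\bibitem[Mei and Montanari(2022)]{MM}
S.~Mei and A.~Montanari. The generalization error of random features regression: Precise asymptotics and the double descent curve. \emph{Comm. Pure Appl. Math.}, 75, 2022.

\bibitem[Mel and Pennington(2022)]{MP}
G.~Mel and J.~Pennington. Anisotropic random feature regression in high dimensions. \emph{ICLR}, 2022.

\bibitem[Morisset et~al.(2026)]{MDH}
L.~Morisset, A.~Durmus, and A.~Hardy. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290.

\bibitem[O'Donnell(2014)]{OD}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Perry et~al.(2018)]{PWBM}
A.~Perry, A.~S. Wein, A.~S. Bandeira, and A.~Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Ann. Statist.}, 46, 2018.

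\bibitem[Rockafellar(1970)]{Roc}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Schr\"oder et~al.(2024)]{SDCL}
D.~Schr\"oder, D.~Dmitriev, H.~Cui, and B.~Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999.

\bibitem[Tripuraneni et~al.(2021)]{TAP}
N.~Tripuraneni, B.~Adlam, and J.~Pennington. Covariate shift in high-dimensional random feature regression. arXiv:2111.08234.

\bibitem[Vershynin(2018)]{Ver}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wen et~al.(2025)]{Wen}
G.~G. Wen, H.~Hu, Y.~M. Lu, Z.~Fan, and T.~Misiakiewicz. When does Gaussian equivalence fail and how to fix it: Non-universal behavior of random features with quadratic scaling. arXiv:2512.03325.

\bibitem[Young et~al.(2026)]{YMS}
E.~Young, G.~Mont\'ufar, and R.~Sonthalia. Asymptotic equivalence of resolvent statistics with data-dependent probes. arXiv:2612.49118.

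\end{thebibliography}
\end{document}
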